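# Task-Space Consensus of PI-Servoed Robots: Creep and Manipulability Under Small Torques

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks where arbitrarily small operator torques can take the consensus value of networked robots whose joints are held by proportional-integral (PI) velocity servos. The linearized network returns to its initial consensus value after release. We show that the nonlinear network need not. We consider gravity-compensated robots on a strongly connected directed graph with constant delays, under the adaptive kinematic controller of Wang and Xie without its outer integral action, or under its calibrated counterpart. The set of rest states is assumed linearly stable, which we verify for high proportional gains and accurate estimates. First, with exact initial estimates, one operator can move the consensus value along any curve tangent to a cone defined by the Hessian of the forward kinematics. Second, for calibrated robots with common kinematics satisfying a one-sided curvature condition, nothing else can be reached with arbitrarily small torques, even if every robot is pushed. Third, under the adaptive controller and a nonintegrability condition on the estimates, one operator can move the consensus value throughout any connected compact region of stability. We give explicit cases of both conditions for two-link arms.

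## I. Introduction

In teleoperation and cooperative teaching, a person moves a group of robots by pushing one of them. The robots must agree on a position, and the person must be able to change that position. Wang and Xie [1] called the second property *manipulability* and measured it by the gain from the operator's torque to the increment of the consensus value.

Existing results on manipulability fall into two groups, according to the interface that the robot offers. When the joint torque can be designed, the controllers in [1], [2] seek an infinite gain by placing a pure integrator between the operator and the consensus value. When only a joint velocity command is accepted, as in most industrial robots, an inner servo opposes the operator. From simulations and an intuitive argument, [1, Sec. V-C] concludes that the integral action of a PI velocity servo makes the gain bounded. The same view motivates [3], where the command is redesigned to recover the pure integrator.

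This view is correct for the linearized network. However, the servos integrate in joint coordinates, while the robots agree in task coordinates. A nonlinear change of coordinates can rectify small cyclic motions. A classical instance is the drift of redundant arms under pseudoinverse control [4], characterized through Lie brackets by Shamir and Yomdin [5]. There the joints drift while the task position repeats. Rectification and the iteration of small-amplitude inputs are also established tools of nonlinear control [6], [7]. To our knowledge, their consequences for the consensus value have not been studied.

In this paper, we study the consensus values that can be approached, and then retained after release, using torques of arbitrarily small amplitude. We call these values *softly reachable*. If the gain were bounded, only the initial value would be softly reachable. For gravity-compensated robots on strongly connected graphs with constant delays, and under a linear stability assumption, the contributions are as follows.

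1. With exact initial estimates, the endpoint of every *centripetal curve* of the touched robot is softly reachable (Theorem 1). This covers heterogeneous robots under the controller of [1] with $\alpha=0$, including its observer and adaptation law. The gain is therefore infinite wherever the Hessian of that robot's kinematics is nonzero.
2. For calibrated robots with common kinematics and a one-sided curvature condition, these endpoints are exactly the softly reachable values (Theorem 2). Manipulability is then one-way. For identical two-link arms with equal links, no torque of any size can permanently unfold the elbows without passing through a singularity (Corollary 1).
3. Under the adaptive controller and a nonintegrability condition, every point of a connected compact region of stability is softly reachable (Theorem 3). Among suitably dissimilar two-link arms, an arbitrarily small error in one link estimate gives this condition (Corollary 2).

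The second result rests on an exact identity that involves neither the robot dynamics nor the servo. It adapts the known monotonicity of convex functions under averaging dynamics [8], [9] to the inverse kinematics.

## II. Preliminaries

### A. Graph Theory

Consider $n\ge2$ robots on a strongly connected directed graph with weights $w_{ij}\ge0$, $w_{ii}=0$, and constant delays $T_{ij}\ge0$. (If a graph only has a spanning tree, its roots form an autonomous strongly connected network. The results apply to that network when there are at least two roots.) Let $\gamma$ be the positive left null vector of the Laplacian, with $\sum_i\gamma_i=1$. Then

$$
\sum_{i,j}\gamma_iw_{ij}(a_i-a_j)=0\quad\text{for all }a_1,\dots,a_n. \tag{1}
$$

With $p$ the Laplace variable, put

$$
c=1+\sum_{i,j}\gamma_iw_{ij}T_{ij},\qquad
L(p)=\mathrm{diag}\Big[\sum_jw_{ij}\Big]-\big[w_{ij}e^{-pT_{ij}}\big],
$$

and $G(p)=[pI+L(p)]^{-1}$. The pole structure of $G$ and the role of $c$ are known [10], [11]. We also need the sign of the next Laurent coefficient.

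*Lemma 1:* The matrix $pG(p)$ is analytic and bounded on $\mathrm{Re}\,p\ge0$, and

$$
pG_{11}(p)=g+\kappa p+O(p^2),\qquad g=\gamma_1/c,\quad \kappa>0. \tag{2}
$$

*Proof:* For $\mathrm{Re}\,p\ge0$ and $p\ne0$, the matrix $pI+L(p)$ is strictly diagonally dominant. The adjugate of $L(0)$ is a nonzero multiple of $1_n\gamma^T$, so the derivative of $\det[pI+L(p)]$ at zero is a nonzero multiple of $c$. Also, $pG(p)\to I$ at infinity in the half plane. This proves the first claim.

The first column of $pG$ has entries $g+\kappa_ip+O(p^2)$, with a common constant term. Put $d_{ij}=\kappa_i-\kappa_j+gT_{ij}$. At order $p$, the equation $[pI+L(p)]\,pG=pI$ gives

$$
\sum_jw_{ij}d_{ij}=\mathbf 1_{\{i=1\}}-g .
$$

Its $\gamma$-weighted sum gives $g=\gamma_1/c<1$. At order $p^2$, the weighted sum gives

$$
\sum_i\gamma_i\kappa_i+\sum_{i,j}\gamma_iw_{ij}\big(T_{ij}\kappa_j-gT_{ij}^2/2\big)=0 .
$$

Now sum the identity $d_{ij}^2=2\kappa_id_{ij}+(\kappa_j-gT_{ij})^2-\kappa_i^2$ with weights $\gamma_iw_{ij}$. The last two displays and (1) yield

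$$
\sum_{i,j}\gamma_iw_{ij}d_{ij}^2=2\gamma_1\kappa_1 .
$$

Since $\sum_jw_{1j}d_{1j}=1-g\ne0$, we obtain $\kappa=\kappa_1>0$. ∎

### B. Kinematics and Dynamics of Robotic Systems

Robot $i$ has joint position $q_i\in\mathbb R^m$, task position $x_i=f_i(q_i)\in\mathbb R^m$, and Jacobian $J_i(q_i)$. We work on an open set $\Omega$ of task positions on which each $f_i$ has a fixed smooth inverse branch $\varphi_i$. As in [1], $J_i(q)\xi=Z_i(q,\xi)\theta_i$ for a parameter vector $\theta_i$. Replacing $\theta_i$ by an estimate $\hat\theta_i$ defines $\hat J_i$.

The robot receives a velocity command $\dot q_{r,i}$, and $\sigma_i=q_i-q_{r,i}$ is the integral of its velocity error. With a PI servo, and with gravity absent or compensated,

$$
M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i=-K_{P,i}\dot\sigma_i-K_{I,i}\sigma_i+\tau_{h,i}. \tag{3}
$$

Here $M_i$, $K_{P,i}$, and $K_{I,i}$ are symmetric positive definite, $C_i$ is linear in $\dot q_i$, and $\tau_{h,i}$ is the operator's torque. All model functions are real analytic, as they are for revolute and prismatic joints.

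The vector $D^2f_i(q)[b,b]$ is the acceleration of the end-effector when the joints move at constant velocity $b$. For a symmetric matrix $P$, write $D^2f_i[P]=\sum_{k,l}P_{kl}\,\partial_k\partial_lf_i$.

*Definition 1:* A *centripetal curve* of robot $i$ is an absolutely continuous curve $x:[0,1]\to\Omega$ satisfying

$$
x'(r)=D^2f_i\big(\varphi_i(x(r))\big)[P(r)] \tag{4}
$$

almost everywhere, for some bounded measurable positive semidefinite $P(r)$.

## III. Kinematic Control and Manipulability Analysis

The *adaptive controller* is that of [1, Sec. IV] with the outer integral gain $\alpha$ set to zero, as in the PI-servo simulations of [1]:

$$
\dot q_{r,i}=\hat J_i^{-1}v_i,\qquad v_i=-\sum_jw_{ij}\,[y_i-y_j(t-T_{ij})], \tag{5}
$$

$$
\begin{aligned}
\dot y_i&=v_i-\beta e_i-\lambda\zeta_i,\qquad \dot\zeta_i=e_i=y_i-x_i,\\
\dot{\hat\theta}_i&=-\Lambda_iZ_i^T(q_i,\dot q_{r,i})\,e_i .
\end{aligned}\tag{6}
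$$

Here $y_i$ is the observed task position, $\beta,\lambda>0$, and $\Lambda_i$ is positive definite. The *calibrated controller* is (5) with $y_i=x_i$ and $\hat\theta_i=\theta_i$, and without (6). For either controller, (1) gives the balance law

$$
\sum_i\gamma_i\hat J_i\dot q_{r,i}+\frac{d}{dt}\sum_{i,j}\gamma_iw_{ij}\int_{t-T_{ij}}^ty_j(r)\,dr=0. \tag{7}
$$

The closed loop is a retarded differential equation. We write $X_t$ for its state history, with the supremum norm. For a constant torque $\bar\tau$ and a point $z=(x,\hat\theta)$, it has the rest state $\bar X(z,\bar\tau)$ given by

$$
x_i=y_i=x,\qquad \dot q_i=\zeta_i=0,\qquad \sigma_i=K_{I,i}^{-1}\bar\tau_i .
$$

Adding $\bar\tau_i$ to $\tau_{h,i}$ and $K_{I,i}^{-1}\bar\tau_i$ to $\sigma_i$ leaves the equations unchanged. Thus the local estimates below do not depend on $\bar\tau$.

In the linearization at a rest state, the variation of $\hat\theta$ is constant and enters no other equation. The other variations satisfy

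$$
\begin{aligned}
&M_ip^2q_i+(K_{P,i}p+K_{I,i})\sigma_i=\tau_{h,i},\\
&p\hat J_i(q_i-\sigma_i)=v_i,\qquad v=-L(p)y,\\
&py_i=v_i-(\beta p+\lambda)\zeta_i,\qquad p\zeta_i=e_i=y_i-J_iq_i .
\end{aligned}\tag{8}
$$

Kronecker factors $I_m$ are omitted. For the calibrated controller, the last line is replaced by $y_i=J_iq_i$.

We call $z$ *regular* if every $\hat J_i$ is nonsingular there and every unforced solution of the linearization converges to a constant. The network starts at $\bar X((x^0,\hat\theta^0),0)$, and $\mathcal K\subset\Omega$ is a compact set containing $x^0$.

*Assumption 1:* The point $(x,\hat\theta^0)$ is regular for every $x\in\mathcal K$.

*Definition 2:* A point $x^*$ is *softly reachable through $\mathcal K$* if, for every $\varepsilon>0$, there is a piecewise continuous, compactly supported torque with $\sup_t|\tau_h|\le\varepsilon$ such that

- every $x_i(t)$ stays within $\varepsilon$ of $\mathcal K$, and
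- the network converges to a rest state whose consensus value is within $\varepsilon$ of $x^*$.

We add *with one hand* if only $\tau_{h,1}$ is used.

The first result can now be stated.

*Theorem 1:* Consider either controller, and suppose that $\hat\theta^0=\theta$ and Assumption 1 holds. Then the endpoint of every centripetal curve of robot 1 that starts at $x^0$ and lies in $\mathcal K$ is softly reachable through $\mathcal K$ with one hand. For any fixed tolerance on the path and the endpoint, the torque amplitude can tend to zero while $\int_0^\infty|\tau_h|^2dt$ stays bounded.

Two propositions prepare the proof. The first also shows that Assumption 1 holds for stiff servos and sufficiently accurate estimates. Below, $C$ and $a$ denote positive constants, and

$$
A(z)=(c-1)I+\sum_i\gamma_i\hat J_iJ_i^{-1},
$$

with the Jacobians evaluated at $\varphi_i(x)$. Note that $A(x,\theta)=cI$.

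*Proposition 1:*

1. The regular points form an open set, on which $A$ is nonsingular. The response of the linearization to a torque impulse is bounded by $Ce^{-at}$, uniformly on compact sets of regular points.
2. There is $k_0$ such that $(x,\theta)$ is regular for all $x\in\mathcal K$ whenever $K_{P,i}\succeq k_0I$ for all $i$.

*Proof:* We use the following fact [12, Ch. 7]. A linear autonomous retarded equation has finitely many characteristic roots with $\mathrm{Re}\,p\ge0$. Its solution operator is the sum of a finite-rank part, formed by the exponential-polynomial solutions of these roots, and a part that decays exponentially in norm.

1) The constant solutions of the linearization form the tangent space $\mathcal T_z$ of the manifold of rest states. Let $\nu_z(t)$ be the norm of the solution operator on the quotient by $\mathcal T_z$. It is submultiplicative in $t$ and continuous in $z$.

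If $z$ is regular, then $\nu_z(t)\to0$. Conversely, if $\nu_z(t)<1$ for some $t$, every solution approaches $\mathcal T_z$ exponentially. Its derivative then decays exponentially, so it converges. Hence regularity is an open condition, and $\nu_z(t)\le Ce^{-at}$ uniformly on compact sets of regular points.

By (7), the linearization conserves

$$
\mathcal I=\sum_i\gamma_i\hat J_i(q_i-\sigma_i)+\sum_{i,j}\gamma_iw_{ij}\int_{t-T_{ij}}^ty_j\,dr
$$

under any torque. On a constant solution with consensus variation $\xi$, we have $\mathcal I=A\xi$. Every value of $\mathcal I$ is attained by some initial state, and every unforced solution converges. Thus $A$ is onto. The impulse response has $\mathcal I=0$ and no variation of $\hat\theta$, so its limit is zero.

2) When $\hat\theta=\theta$, eliminating $\zeta$ and $q$ from (8) gives

$$
\begin{aligned}
&y=pG(p)F(p)J\sigma,\\
&(Mp^2+K_Pp+K_I)\sigma=\tau_h-pMJ^{-1}v .
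\end{aligned}\tag{9}
$$

Here $M,J,K_P,K_I$ are block diagonal, and $F=(\beta p+\lambda)/(p^2+\beta p+\lambda)$. In the calibrated case, $F=1$.

Consider an unforced solution proportional to $e^{pt}$, with $\mathrm{Re}\,p\ge0$ and $p\ne0$. With $s=p\sigma$,

$$
(Mp+K_P+K_I/p)\,s=MJ^{-1}L(p)\,pG(p)\,F(p)\,Js .
$$

By Lemma 1, the matrix on the right has norm at most $C$, independently of $p$, $x\in\mathcal K$, and the servo gains. The real part of the inner product with $s$ gives $k_0|s|^2\le C|s|^2$. For $k_0>C$, we get $s=0$, and the solution vanishes.

A nontrivial Jordan chain at zero would give a solution $\xi_0+t\xi_1$, where $\xi_1\ne0$ is a constant solution with no variation of $\hat\theta$. This contradicts the conservation of $\mathcal I$, since $A=cI$. ∎

The next proposition is a version of the classical Lyapunov–Malkin stability theorem for a manifold of equilibria. Put $z(t)=(x_1(t),\hat\theta(t))$ and $d(t)=\|X_t-\bar X(z(t),\bar\tau)\|$.

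*Proposition 2:* Let $\mathcal Z$ be a compact set of regular points. There are $C,a,\eta_0>0$ such that the following hold for $\eta\le\eta_0$.

1. If $\tau_h\equiv\bar\tau$ and $\|X_0-\bar X(z,\bar\tau)\|\le\eta$ with $z\in\mathcal Z$, then $\|X_t-\bar X(z',\bar\tau)\|\le C\eta e^{-at}$ for some $z'$ with $|z'-z|\le C\eta$.
2. If the network starts at rest with $\bar\tau=0$, and if $|\tau_h(t)|\le\eta$ and $z(t)\in\mathcal Z$ for all $t$, then $d(t)\le C\eta$ and $\int_0^\infty d^2\,dt\le C\int_0^\infty|\tau_h|^2dt$.

*Proof:* Work in a compact neighborhood of $\mathcal Z$ consisting of regular points. Fix $T>0$ and let $N_t=\|\tau_h-\bar\tau\|_{L_2[t,t+T]}$. Suppose that $d(t)$ and $N_t$ are small.

By Gronwall's inequality, on $[t,t+T]$ the deviation from $\bar X(z(t),\bar\tau)$ is at most $C_T[d(t)+N_t]$. It differs from the unforced linearized solution by at most $C_T[d(t)^2+N_t]$. The quantity $d$ is comparable to the distance from the rest manifold. Therefore

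$$
d(t+T)\le C\nu_{z(t)}(T)\,d(t)+C_T[d(t)^2+N_t],
$$

with $C$ independent of $T$. Choose $T$ so that $C\nu_z(T)\le1/4$ throughout the neighborhood. For small $d(t)$ and $N_t$,

$$
d(t+T)\le\tfrac12d(t)+C_TN_t . \tag{10}
$$

In case 1, $d(kT)$ decreases geometrically, and $z(t)$ moves by $O(d(kT))$ in the $k$th interval. It therefore remains in the neighborhood and converges at the stated rate. In case 2, iterate (10) and take the $\ell_\infty$ and $\ell_2$ norms of the sequence $d(kT)$. The bound within each interval completes the proof. ∎

We also need the integrated form of (7). Suppose that a solution starts within $\rho$ of $\bar X(z,\bar\tau)$ and converges exponentially to $\bar X(z',\bar\tau')$, where $z'=(x',\hat\theta')$ is near $z$. Then

$$
\int_0^\infty\dot q_{r,i}\,dt=\varphi_i(x')-\varphi_i(x)-K_{I,i}^{-1}(\bar\tau_i'-\bar\tau_i)+O(\rho).
$$

Write $\hat J_i$ for the value at $z$ and $\hat J_i(t)$ for the value along the solution. Integrating (7) gives

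$$
\begin{aligned}
A(z)(x'-x)={}&\sum_i\gamma_i\hat J_iK_{I,i}^{-1}(\bar\tau_i'-\bar\tau_i)\\
&-\sum_i\gamma_i\int_0^\infty[\hat J_i(t)-\hat J_i]\,\dot q_{r,i}\,dt+O\big(\rho+|x'-x|^2\big).
\end{aligned}\tag{11}
$$

*Proof of Theorem 1:* Let $\mathcal Z$ be a compact neighborhood of $\mathcal K\times\{\theta\}$ consisting of regular points. For the calibrated controller, the parameter components are omitted throughout.

*Step 1: One small pulse.* Fix a smooth, compactly supported function $u$. Start within $\eta^3$ of $\bar X(z,0)$, with $z\in\mathcal Z$, and apply $\tau_{h,1}=\eta u$.

By Gronwall's inequality and Proposition 2, the solution stays within $O(\eta)$ of $\bar X(z,0)$ and converges to some $\bar X(z',0)$. The signals $\dot q_{r,i}$ and $e_i$ vanish at rest, so they are $O(\eta e^{-at})$. Hence (11) gives $x'-x=O(\eta^2)$, and its remainder is $O(\eta^3)$.

On bounded time intervals, $[X-\bar X(z,0)]/\eta$ converges to the response of the linearization to $u$, uniformly in $z$. We mark this response with a tilde. The exponential bounds control the tails of the integrals in (11) and in the adaptation law. Thus, uniformly on $\mathcal Z$,

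$$
z'=z+\eta^2\Delta_u(z)+o(\eta^2), \tag{12}
$$

where the components of $\Delta_u$ are

$$
\begin{aligned}
\Delta_u^x&=-A^{-1}\sum_i\gamma_i\int_0^\infty\partial\hat J_i[\tilde q_i]\,\dot{\tilde q}_{r,i}\,dt,\\
\Delta_u^{\theta_i}&=-\Lambda_i\int_0^\infty Z_i^T\big(\varphi_i(x),\dot{\tilde q}_{r,i}\big)\,\tilde e_i\,dt .
\end{aligned}
$$

Here $\partial\hat J_i[\cdot]$ is the directional derivative with respect to $q_i$.

*Step 2: A slow pulse.* Choose a smooth scalar function $\chi$ supported in $[0,1]$, with $\int\chi'^2=1$. For $b\in\mathbb R^m$ and small $\omega>0$, take

$$
u(t)=K_{I,1}b\,\chi(\omega t).
$$

Let $H(p)$ be the transfer function from the scalar input $\chi(\omega t)$ to the linearized state. By Proposition 1, $H(0)$ and $H'(0)$ are continuous in $z$. Moreover, $|H(p)-H(0)-pH'(0)|\le C|p|^2$ on the imaginary axis, uniformly on $\mathcal Z$.

Denote the components of these two coefficients by the superscripts $(0)$ and $(1)$. Plancherel's theorem gives

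$$
\begin{aligned}
\tilde q_i&=q_i^{(0)}\chi+\omega q_i^{(1)}\chi'+O(\omega^{3/2}),\\
\dot{\tilde q}_{r,i}&=\omega q_{r,i}^{(0)}\chi'+\omega^2q_{r,i}^{(1)}\chi''+O(\omega^{5/2}).
\end{aligned}
$$

The argument of $\chi$ and its derivatives is $\omega t$, and the remainders are measured in $L_2$.

In (8), the transfer functions to $v_i$ and $\zeta_i$ are $O(p)$, so that to $e_i$ is $O(p^2)$. Hence $\|\tilde e_i\|_2=O(\omega^{3/2})$. Using $\int\chi\chi'=0$, $\int\chi\chi''=-1$, and the Cauchy–Schwarz inequality, we obtain

$$
\Delta_u^x=\omega V(z,b)+O(\omega^2),\qquad \Delta_u^{\theta_i}=O(\omega^2), \tag{13}
$$

where

$$
V=A^{-1}\sum_i\gamma_i\Big(\partial\hat J_i[q_i^{(0)}]\,q_{r,i}^{(1)}-\partial\hat J_i[q_i^{(1)}]\,q_{r,i}^{(0)}\Big)
$$

is continuous in $z$.

We evaluate $V$ at $\hat\theta=\theta$. There, $\partial J_i[\xi]\xi'=D^2f_i[\xi,\xi']$ is symmetric. Substituting $q_{r,i}=q_i-\sigma_i$ gives

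$$
cV=\sum_i\gamma_i\Big(D^2f_i[q_i^{(1)},\sigma_i^{(0)}]-D^2f_i[q_i^{(0)},\sigma_i^{(1)}]\Big).
$$

The first line of (8) shows that $\sigma_1^{(0)}=b$, and that $\sigma_i^{(0)}=\sigma_i^{(1)}=0$ for $i\ne1$. Since $F=1+O(p^2)$ and $e_1=O(p^2)$, equations (2) and (9) give

$$
q_1^{(0)}=gb,\qquad q_1^{(1)}=g\sigma_1^{(1)}+\kappa b .
$$

The terms containing $\sigma_1^{(1)}$ cancel, and

$$
V\big((x,\theta),b\big)=\frac{\gamma_1\kappa}{c}\,D^2f_1(\varphi_1(x))[b,b]. \tag{14}
$$

*Step 3: A train of pulses.* The set $\{P\succeq0:\mathrm{tr}\,P\le R^2\}$ is the convex hull of $\{bb^T:|b|\le R\}$. Hence the function $P$ in (4) is a weak-$*$ limit of uniformly bounded step functions $b(r)b(r)^T$. Since (4) is linear in $P$, the corresponding curves converge uniformly. It is therefore enough to follow a curve $\bar x$ generated by a step function $b$, with $(\bar x(r),\theta)$ in the interior of $\mathcal Z$.

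Put $h=\eta^2\omega\gamma_1\kappa/c$, which is positive by Lemma 1. For $0\le k<1/h$, apply the pulse of Step 2 with $b=b(kh)$ and amplitude factor $\eta$. After each pulse, wait until the state is within $\eta^3$ of its limit.

By (12) and (13), the successive limits $z^k=(x^k,\hat\theta^k)$ satisfy, as long as they lie in $\mathcal Z$,

$$
\begin{aligned}
x^{k+1}&=x^k+h\Big[\frac{c}{\gamma_1\kappa}V\big(z^k,b(kh)\big)+O(\omega)+o(1)\Big],\\
\hat\theta^{k+1}&=\hat\theta^k+h\,[O(\omega)+o(1)].
\end{aligned}
$$

Here $o(1)\to0$ as $\eta\to0$ with $\omega$ fixed, uniformly in $k$.

The second line gives $|\hat\theta^k-\theta|\le C\omega+o(1)$. By (14) and the uniform continuity of $V$, the first line is then an Euler scheme for $\bar x$. Its error per unit step tends to zero when first $\eta\to0$ and then $\omega\to0$. The discrete Gronwall inequality shows that $z^k$ remains in $\mathcal Z$ and that $\max_k|x^k-\bar x(\min\{kh,1\})|$ can be made arbitrarily small.

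During each pulse and the following wait, the state is within $O(\eta)$ of $\bar X(z^k,0)$. This proves soft reachability. Finally, there are $O(1/h)$ pulses, each of energy $O(\eta^2/\omega)$. The total energy is $O(\omega^{-2})$, independently of $\eta$. ∎

*Remark 1:* Suppose that $(x^0,\theta)$ is regular and $D^2f_1(\varphi_1(x^0))\ne0$. Theorem 1, applied in a small ball, produces a fixed permanent shift with compactly supported torques of arbitrarily small amplitude. Both the $\mathcal L_\infty$-gain and the $\mathcal L_2$-gain from $\tau_{h,1}$ to $x_1-x^0$ are therefore infinite. The network is infinitely manipulable in the sense of the first part of [2, Definition 1], although its linearization has finite gain. With calibrated affine kinematics, by contrast, the Jacobians in (7) are constant and no permanent shift occurs.

## IV. Calibrated Kinematics and One-Way Manipulability

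A centripetal curve traversed backward is in general not centripetal. We now show that, for calibrated robots with common kinematics, this asymmetry can be a true restriction on the operator. The inertias and servo gains may differ between the robots.

*Theorem 2:* Consider the calibrated controller with $f_i=f$ and $\varphi_i=\varphi$ for all $i$, and let Assumption 1 hold. Suppose that some smooth $U:\Omega\to\mathbb R$ satisfies

$$
DU(x)\,D^2f(\varphi(x))[b,b]>0\qquad\text{for all }x\in\mathcal K,\ b\ne0. \tag{15}
$$

Then the following are equivalent:

1. $x^*$ is softly reachable through $\mathcal K$, with torques allowed on all robots;
2. $x^*$ is softly reachable through $\mathcal K$ with one hand;
3. a centripetal curve in $\mathcal K$ leads from $x^0$ to $x^*$.

In particular, every softly reachable $x^*\ne x^0$ satisfies $U(x^*)>U(x^0)$. Moreover, there is $C$ such that, for all sufficiently small $\varepsilon$, every torque as in Definition 2 shifts the consensus value by at most $C\int_0^\infty|\tau_h|^2dt$.

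The proof uses an exact identity. Define

$$
\begin{aligned}
Q&=\frac1c\sum_i\gamma_i\Big[q_{r,i}+\sum_jw_{ij}\int_{t-T_{ij}}^tq_j(r)\,dr\Big],\\
B(y,x)&=\varphi(y)-\varphi(x)-D\varphi(x)(y-x).
\end{aligned}
$$

At a rest state with zero torque and consensus value $x$, we have $Q=\varphi(x)$.

*Proposition 3:* Under the calibrated controller with common kinematics, every motion in $\Omega$ satisfies

$$
\dot Q=-\frac1c\sum_{i,j}\gamma_iw_{ij}\,B\big(x_j(t-T_{ij}),x_i(t)\big), \tag{16}
$$

whatever the torques, the robot dynamics, and the servos.

*Proof:* Since $J^{-1}(q_i)=D\varphi(x_i)$, equation (5) reads

$$
\dot q_{r,i}=\sum_jw_{ij}\big[q_j(t-T_{ij})-q_i-B(x_j(t-T_{ij}),x_i)\big].
$$

Differentiating the integrals in $Q$ adds $\sum_jw_{ij}[q_j-q_j(t-T_{ij})]$. The delayed joint positions cancel, and the terms $q_j-q_i$ sum to zero by (1). ∎

*Proof of Theorem 2:* Theorem 1 gives 3) ⇒ 2), and 2) ⇒ 1) is immediate.

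Assume 1), and take a torque from Definition 2 with small $\varepsilon$. Proposition 2, applied on a compact neighborhood of $\mathcal K$, gives $d(t)\le C\varepsilon$. Hence $\xi(t)=f(Q(t))$ is within $O(\varepsilon)$ of all current and delayed task positions. It starts at $x^0$ and converges to the final consensus value.

Put

$$
b_{ij}=J^{-1}(Q)\,[x_j(t-T_{ij})-x_i],\qquad
\Pi=\frac1{2c}\sum_{i,j}\gamma_iw_{ij}\,b_{ij}b_{ij}^T\succeq0 .
$$

Differentiating $f\circ\varphi=\mathrm{id}$ twice gives $J\,D^2\varphi[Jb,Jb]=-D^2f[b,b]$. Taylor's formula in (16) therefore yields

$$
\dot\xi=D^2f(\varphi(\xi))[\Pi]+O(\varepsilon\,\mathrm{tr}\,\Pi). \tag{17}
$$

The error is small relative to $\mathrm{tr}\,\Pi$, however long the manipulation lasts.

By (15) and compactness, there is $\mu>0$ such that $\frac d{dt}U(\xi)\ge\mu\,\mathrm{tr}\,\Pi$ for all small $\varepsilon$. Thus $\int_0^\infty\mathrm{tr}\,\Pi\,dt$ is bounded independently of $\varepsilon$. Introduce the parameter

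$$
r(t)=\int_0^t\big[\mathrm{tr}\,\Pi(t')+e^{-t'}\big]dt',
$$

and extend the reparametrized curves by constants to a common bounded interval. They satisfy

$$
\frac{d\xi}{dr}=D^2f(\varphi(\xi))[P_\varepsilon]+O(\varepsilon),\qquad P_\varepsilon\succeq0,\quad \mathrm{tr}\,P_\varepsilon\le1 .
$$

Along a sequence $\varepsilon\to0$, the curves converge uniformly by the Arzelà–Ascoli theorem, and $P_\varepsilon$ converges weak-$*$ to some $P\succeq0$. Passing to the limit in the integral equation and rescaling $r$ gives a centripetal curve in $\mathcal K$ from $x^0$ to $x^*$. This proves 3). The inequality $U(x^*)>U(x^0)$ for $x^*\ne x^0$ follows from (4) and (15).

Finally, (17) gives $|\dot\xi|\le C\,\mathrm{tr}\,\Pi\le Cd^2$. The energy bound follows from the second part of Proposition 2. ∎

*Remark 2:* The energy bound identifies what remains true of the conclusion in [1]. A damped free mass can be moved a fixed distance with vanishing $\int|\tau_h|^2dt$ by moving it slowly. In the setting of Theorem 2, the amplitude can vanish, but the energy is at least proportional to the distance.

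## V. Uncertain Kinematics and Manipulability in All Directions

The adaptation law in (6) need not identify the true parameters, since every nonsingular estimate is compatible with rest. Inexact estimates can give the operator more freedom. With the estimates fixed at $\hat\theta^0$, define the $\mathbb R^m$-valued one-form

$$
\varpi=\gamma_1^{-1}\hat J_1^{-1}A\,dx=\sum_{k=1}^m\varpi_k(x)\,dx^k .
$$

By (11), it gives to first order the servo deflection of robot 1 that accompanies a small displacement of the consensus value. For exact estimates it is the closed form $(c/\gamma_1)\,d\varphi_1$.

*Theorem 3:* Consider the adaptive controller, let $\mathcal K$ be connected, and let Assumption 1 hold. Suppose that there is no nonzero $\ell\in\mathbb R^m$ for which $\ell^T\varpi$ is closed in a neighborhood of $x^0$. Then every point of $\mathcal K$ is softly reachable through $\mathcal K$ with one hand.

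*Proof:* Fix $x^*\in\mathcal K$ and a small $\varepsilon>0$. The open $\varepsilon/2$-neighborhood $\mathcal U$ of $\mathcal K$ is connected, and $\mathcal U\times\{\hat\theta^0\}$ consists of regular points. On the connected manifold

$$
\mathcal U\times\{\sigma\in\mathbb R^m:|K_{I,1}\sigma|<\varepsilon\},
$$

consider the vector fields $\partial/\partial x^k+\varpi_k(x)\cdot\partial/\partial\sigma$.

Their iterated brackets point in the $\sigma$ directions. The coefficients include the vectors $\partial_k\varpi_l-\partial_l\varpi_k$ and all their partial derivatives. If these failed to span $\mathbb R^m$ at some point, some $\ell\ne0$ would annihilate all of them there. By analyticity, $\ell^T\varpi$ would be closed on $\mathcal U$, contrary to the hypothesis.

The fields and their brackets thus span every tangent space. By the Chow–Rashevskii theorem [13], any two points of the manifold are joined by finitely many forward or backward integral arcs of the fields. We obtain a piecewise smooth path $(\bar x(r),\bar\sigma(r))$, $0\le r\le1$, from $(x^0,0)$ to $(x^*,0)$, satisfying

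$$
A\,\bar x'=\gamma_1\hat J_1\,\bar\sigma'. \tag{18}
$$

For $k=1,\dots,N$, apply the constant torque $\tau_{h,1}=K_{I,1}\bar\sigma(k/N)$. Hold each value until the state is within $N^{-2}$ of its limit. Each change of torque is $O(1/N)$. By Proposition 2, applied on a compact neighborhood of the path, the state then moves by $O(1/N)$, and $\dot q_{r,i}$ and $e_i$ are $O(N^{-1}e^{-at})$.

By (6) and (11), the successive limits $z^k$ satisfy $\hat\theta^{k+1}-\hat\theta^k=O(N^{-2})$ and

$$
A(z^k)(x^{k+1}-x^k)=\gamma_1\hat J_1(z^k)\Big[\bar\sigma\Big(\frac{k+1}N\Big)-\bar\sigma\Big(\frac kN\Big)\Big]+O(N^{-2}).
$$

This is an Euler scheme for (18). The discrete Gronwall inequality gives $z^k=(\bar x(k/N),\hat\theta^0)+O(1/N)$, which also keeps the iteration in the chosen neighborhood. Every torque value has norm less than $\varepsilon$, and the last one is zero. A large $N$ therefore satisfies Definition 2. ∎

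*Remark 3:* The bracket computation is the abelian case of the classical relation between holonomy and curvature [13]. Its role is analogous to that of the repeatability test in [5]. Here the robots are nonredundant, and the curvature comes from the estimation errors.

## VI. Application to Two-DOF Planar Robots

We apply the results to the class of robots simulated in [1]. Identify the plane with $\mathbb C$, with imaginary unit $\mathrm j$, and place all bases at the origin. An arm with link lengths $\theta=(l_1,l_2)$ and joint angles $(q^1,q^2)$ has elbow position $E=l_1e^{\mathrm jq^1}$ and end-effector position $x=E+l_2e^{\mathrm j(q^1+q^2)}$. Therefore

$$
D^2f[b,b]=-(b^1)^2E-(b^1+b^2)^2(x-E). \tag{19}
$$

The velocities of centripetal curves fill the cone spanned by the two links, each directed toward its proximal joint.

### A. Identical Calibrated Arms

*Corollary 1:* Consider identical two-link arms under the calibrated controller, with elbow angles in $(0,\pi)$.

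1. Condition (15) holds on every compact $\mathcal K\subset\Omega$ on which $|x|^2>|l_1^2-l_2^2|$.
2. Let $l_1=l_2=l$, and write $x=2l\cos\Theta\,e^{\mathrm j\psi}$, where $\Theta$ is half the elbow angle and $\psi=q^1+\Theta$. Under Assumption 1, every softly reachable point satisfies
$$
|\psi^*-\psi^0|\le(\tan\Theta^*-\Theta^*)-(\tan\Theta^0-\Theta^0). \tag{20}
$$
Conversely, a point satisfying (20) is softly reachable if $\mathcal K$ contains the curve from $x^0$ to that point along which $\psi$ is affine in $\tan\Theta-\Theta$.
3. Let $l_1=l_2=l$, and allow torques of any size and arbitrary servos. As long as no arm is singular, the elbow component of $Q$ is nondecreasing. Thus the network cannot settle, with $\sigma_i=0$, at a smaller elbow angle than the initial one. If the end-effectors remain in a closed annulus inside $0<|x|<2l$ and $|\sigma_i|\le\bar\sigma$ for all $i$, then
$$
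\int_0^\infty\sum_{i,j}\gamma_iw_{ij}\,|x_i(t)-x_j(t-T_{ij})|^2\,dt\le Cc\,(\pi+\bar\sigma), \tag{21}
$$
where $C$ depends only on $l$ and the annulus.

*Proof:* 1) Take $U=-|x|^2/2$. The claim follows from (19), because

$$
2\,x\cdot E=|x|^2+l_1^2-l_2^2,\qquad 2\,x\cdot(x-E)=|x|^2-l_1^2+l_2^2 .
$$

2) The links make angles $\pm\Theta$ with the radial direction. A velocity therefore lies in their inward cone exactly when $|\psi'|\le\tan^2\Theta\;\Theta'$. Integrate this inequality and apply Theorem 2.

3) The elbow component of $\varphi$ is $2\arccos(|x|/2l)$. It is single-valued on the punctured disk, so the elbow component of (16) holds there. This function is concave on the whole disk, and its Hessian is negative definite away from the origin. Hence the elbow component $B_e$ of $B$ is nonpositive, which proves the monotonicity.

For $x$ in the annulus and $y$ in the disk, concavity gives

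$$
-B_e(y,x)\ge-r^{-1}B_e\big(x+r(y-x),x\big),\qquad 0<r\le1 .
$$

With a fixed small $r$, the Hessian bound yields $-B_e(y,x)\ge\mu|y-x|^2$ for some $\mu>0$. The elbow component of $Q$ starts positive and never exceeds $\pi+\bar\sigma$. Integrating (16) proves (21). ∎

*Remark 4:* Inequality (21) limits the total disagreement over the whole life of the network. Any vibration that keeps the disagreement from being square-integrable, however weak, must drive some arm arbitrarily close to a singularity or make a servo error unbounded.

### B. Dissimilar Arms With Inexact Estimates

*Corollary 2:* Consider two-link arms under the adaptive controller, with $l_{11}\ne l_{12}$. Suppose that some robot $k\ne1$ has a reach $l_{k1}+l_{k2}$ different from that of every other robot, and that its initial estimates satisfy

$$
\hat l_{k1}/l_{k1}\ne\hat l_{k2}/l_{k2}.
$$

If $\mathcal K$ is connected and Assumption 1 holds, then every point of $\mathcal K$ is softly reachable through $\mathcal K$ with one hand.

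*Proof:* Put $a_i=\gamma_i(\hat l_{i1}/l_{i1}-\hat l_{i2}/l_{i2})$, so that $a_k\ne0$. Then $A\,dx=d\Phi$, where

$$
\Phi=a_0x+\sum_ia_iE_i(x)
$$

for a constant $a_0$. The matrix $\hat J_1$ is $[\,\mathrm jE_1,\ \mathrm j(x-E_1)\,]$ times a constant invertible matrix. We may therefore test the hypothesis of Theorem 3 on the form

$$
[\,\mathrm jE_1,\ \mathrm j(x-E_1)\,]^{-1}d\Phi .
$$

This form is invariant under rotations. In the coordinates $s=|x|^2$ and $\psi=\arg x$, its coefficients depend only on $s$. Write $\Phi=\mu(s)x+\nu(s)E_1$. Since $\partial_\psi\Phi=\mathrm j\Phi$, the coefficient of $d\psi$ is $(\mu+\nu,\mu)^T$. A nontrivial combination of the components is thus closed only if a nontrivial combination of $\mu$ and $\nu$ is constant.

Put

$$
\delta_i=l_{i1}^2-l_{i2}^2,\qquad
S_i(s)=\pm\sqrt{[(l_{i1}+l_{i2})^2-s]\,[s-(l_{i1}-l_{i2})^2]},
$$

with the sign fixed by the elbow branch. Then $E_i=(s+\delta_i+\mathrm jS_i)\,x/(2s)$. Comparing the components of $\Phi$ along $\mathrm jx$ and $x$ gives

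$$
\nu=\sum_ia_i\frac{S_i}{S_1},\qquad
2\mu+\nu=\text{const}+\frac{\sum_ia_i\delta_i-\delta_1\nu}{s}.
$$

Suppose that $\ell_1\nu+\ell_2(2\mu+\nu)$ is constant on an interval, with $(\ell_1,\ell_2)\ne0$. Then $(\ell_1s-\ell_2\delta_1)\nu$ is a polynomial. Since $\delta_1\ne0$, the function $\nu$ is rational.

The number $(l_{k1}+l_{k2})^2$ is a simple root of $S_k^2$. It is not a root of any other $S_i^2$, because the reaches differ and $|l_{i1}-l_{i2}|<|x^0|<l_{k1}+l_{k2}$. Analytic continuation around this root changes the sign of $S_k$ alone. It therefore changes $\nu$ by $-2a_kS_k/S_1\not\equiv0$, which is impossible for a rational function. Theorem 3 now applies. ∎

By Proposition 1, the hypotheses of Corollary 2 can be met with stiff servos and an arbitrarily small error in a single link estimate of an untouched robot.

## VII. Conclusion

We have studied how small torques move the consensus value of gravity-compensated, PI-servoed robots near linearly stable rest states. The servo integrators remove the permanent shift at first order, but the curvature of the kinematics leaves a shift that can be accumulated. For calibrated robots with common kinematics satisfying (15), the softly reachable set is exactly the set of endpoints of centripetal curves. It does not depend on the graph, the delays, the inertias, or the servo gains, provided that Assumption 1 holds. For the adaptive controller we have proved sufficient conditions only: centripetal curves can be followed from exact estimates, and nonintegrable estimation errors make every point of a connected region of stability softly reachable. An exact description in the remaining adaptive cases is open.

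## References

[1] H. Wang and Y. Xie, "Task-space consensus of networked robotic systems: Separation and manipulability," arXiv:1702.06265, 2017.

[2] H. Wang, "Towards manipulability of interactive Lagrangian systems," arXiv:1806.06723, 2018.

[3] H. Wang, Y. Li, and T. Jiang, "Bilateral control of teleoperators with closed architecture and time-varying delay," arXiv:2106.12470, 2021.

[4] C. A. Klein and C.-H. Huang, "Review of pseudoinverse control for use with kinematically redundant manipulators," *IEEE Trans. Syst., Man, Cybern.*, vol. 13, 1983.

[5] T. Shamir and Y. Yomdin, "Repeatability of redundant manipulators: Mathematical solution of the problem," *IEEE Trans. Autom. Control*, vol. 33, 1988.

[6] R. W. Brockett, "On the rectification of vibratory motion," *Sensors and Actuators*, vol. 20, 1989.

[7] F. Bullo, N. E. Leonard, and A. D. Lewis, "Controllability and motion algorithms for underactuated Lagrangian systems on Lie groups," *IEEE Trans. Autom. Control*, vol. 45, 2000.

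[8] T. Morimoto, "Markov processes and the H-theorem," *J. Phys. Soc. Japan*, vol. 18, 1963.

[9] B. Touri and A. Nedić, "Product of random stochastic matrices," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[10] E. Nuño, R. Ortega, L. Basañez, and D. Hill, "Synchronization of networks of nonidentical Euler-Lagrange systems with uncertain parameters and communication delays," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[11] H. Wang, "Consensus of networked mechanical systems with communication delays: A unified framework," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[12] J. K. Hale and S. M. Verduyn Lunel, *Introduction to Functional Differential Equations*. Springer, 1993.

[13] R. Montgomery, *A Tour of Subriemannian Geometries, Their Geodesics and Applications*. American Mathematical Society, 2002.
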